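# A short proof of the Chmiela–Muñoz–Serrano monoid and unique lifting theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chmiela, Muñoz and Serrano strengthened intersection cuts for mixed-integer quadratically constrained programs by means of an explicit monoid, and showed that the resulting coefficients are best possible. Their results concern the set $\{(x,y):\|x\|\le\|y\|,\ a^\mathsf{T}x+d^\mathsf{T}y=-1\}$ and the cone $\|y\|\le\lambda^\mathsf{T}x$, where $a,\lambda$ are unit vectors and $\|d\|<-\lambda^\mathsf{T}a<1$. We give a short, self-contained proof under the same hypotheses. After one linear change of coordinates, the translates of the cone fill a solid of revolution with a superadditive radius. The monoid property then follows from the triangle inequality. For their choice of $\lambda$ and of the cut-generating function, the same solid yields unique lifting and the formula for the coefficients.

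**Keywords** MIQCP · monoidal strengthening · unique lifting · superadditivity

## 1 Introduction

Intersection cuts [13,1] are now an established source of valid inequalities for quadratically constrained programs. Let $S$ be a closed set and $f\notin S$. Let $\phi$ be a sublinear function such that $C=\{z:\phi(z-f)\le1\}$ is *$S$-free*, meaning that its interior does not meet $S$. Then every $s\ge0$ with $f+\sum_i r^is_i\in S$ satisfies $\sum_i\phi(r^i)s_i\ge1$.

Muñoz and Serrano [10] constructed maximal $S$-free sets for a single quadratic inequality, and a complete characterization was later given in [8,9]. In the non-homogeneous case, the central object is

$$S^g=\{(x,y)\in H:\|x\|\le\|y\|\},\qquad H=\{(x,y)\in\mathbb R^{n+m}:a^\mathsf{T}x+d^\mathsf{T}y=-1\},$$

with $n,m\ge1$, and the construction starts from the cone

$$C_\lambda=\{(x,y)\in\mathbb R^{n+m}:\|y\|\le\lambda^\mathsf{T}x\}.$$

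When some $s_i$ are integer, their coefficients can be lowered by the monoidal strengthening of Balas and Jeroslow [2]. Serrano [12] adapted this technique to reverse convex constraints. Chmiela, Muñoz and Serrano [4] carried it out for $S^g$ under the assumption

$$\|a\|=\|\lambda\|=1,\qquad \|d\|<\alpha<1,\qquad\text{where }\alpha:=-\lambda^\mathsf{T}a. \tag{1.1}$$

They define a set $M$ and show that it is a monoid and that $C_\lambda\cap H-M$ is $S^g$-free [4, Theorems 4.1 and 4.2]. They then show that there is unique lifting [4, Theorem 6.1]. The condition $\alpha<1$ is needed for $M$ to be defined.

Most of the work in [4] lies in the first two theorems. Each is reduced to a bound on a non-convex bilinear program. The program is shown to be bounded through a relaxation, its optimum is located using an extreme-point result of Santana and Dey [11], and the bound is obtained by penalizing the constraints. We know of no other proof. Our numbering and comparisons refer to the full-length manuscript of [4]; we have not compared it with the typeset journal text.

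**Contributions** Under (1.1), we give new proofs of: (1) the monoid and freeness theorems (Theorem 3.1); (2) the formula for the strengthened coefficients (Proposition 4.1); and (3) unique lifting (Theorem 5.1). As in [4], the last two take $\lambda=f_x/\|f_x\|$ and the function $\phi$ in (4.1). The proofs need no auxiliary bilinear programs, do not treat $d=0$ separately, and invoke no result from the literature.

The statements and the monoid are due to [4]. So are the ideas of describing the union of the translates explicitly and of computing both the strengthened coefficient and the lifting function along a line. Our two tools are classical: a Lorentz transformation, and the superadditivity of star-shaped functions (see Bruckner and Ostrow [3]). What is new here is the observation that the first tool reduces the problem to the second. We do not revisit the homogeneous case or the computational study of [4].

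## 2 Monoidal strengthening and unique lifting

Since $S^g\subseteq H$, the point $f$ lies in $H$ and the rays lie in

$$H_0=\{(x,y):a^\mathsf{T}x+d^\mathsf{T}y=0\}.$$

Interiors and boundaries are taken relative to $H$ or $H_0$. A subset of $H$, convex or not, is $S^g$-free if its interior does not meet $S^g$.

A function $\psi':H_0\to\mathbb R$ is a *lifting* of $\phi$ if

$$\sum_{i\notin I}\phi(r^i)s_i+\sum_{i\in I}\psi'(r^i)s_i\ge1 \tag{2.1}$$

for every finite family of rays $r^i\in H_0$, every index set $I$, and every $s\ge0$ such that $f+\sum_ir^is_i\in S^g$ and $s_i\in\mathbb Z$ for $i\in I$.

A *monoid* is a set that contains the origin and is closed under addition. Given a monoid $M$, monoidal strengthening proposes the lifting

$$\psi(r)=\inf_{\mu\in M}\phi(r+\mu).$$

To measure its quality, define

$$\pi(r)=\sup\Big\{\frac{1-\phi(v)}{\sigma}: v\in H_0,\ \sigma\in\mathbb Z_{\ge1},\ f+v+\sigma r\in S^g\Big\},$$

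and let $\pi_1(r)$ be the same supremum with $\sigma=1$. Applying (2.1) to the two rays $v$ and $r$ shows that every lifting $\psi'$ satisfies

$$\pi_1\le\pi\le\psi'. \tag{2.2}$$

There is *unique lifting* if one lifting lies pointwise below all the others; see [6,5] for the mixed-integer linear theory. By (2.2), it suffices to show that $\psi$ is a lifting and that $\psi\le\pi_1$.

## 3 The non-homogeneous case: $S^g$

We assume (1.1) from now on. Put

$$b=a+\alpha\lambda,\qquad x_0=-\frac{b}{1-\alpha^2},\qquad \nu=(x_0,0).$$

Then $\lambda^\mathsf{T}b=0$ and $\|b\|^2=a^\mathsf{T}b=1-\alpha^2$. Hence $\lambda^\mathsf{T}x_0=0$ and $a^\mathsf{T}x_0=b^\mathsf{T}x_0=-1$. In particular, $\nu\in H$, and

$$K:=C_\lambda\cap H-\nu=\{(x,y)\in H_0:\|y\|\le\lambda^\mathsf{T}x\}$$

is a closed convex cone. With $V=\operatorname{span}\{\lambda,a\}\times\mathbb R^m$, the set introduced in [4, (4.4)] is

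$$M=\{(x,y)\in V\cap H_0:\|x-x_0\|\ge\|y\|,\ b^\mathsf{T}x\le-1\}\cup\{0\}.$$

**Theorem 3.1** ([4, Theorems 4.1 and 4.2]) *Under (1.1), the set $M$ is a monoid and $C_\lambda\cap H-M$ is $S^g$-free.*

The idea is to choose coordinates in which $K$, $S^g-\nu$ and $-M$ are all symmetric about one axis.

### 3.1 A change of coordinates

**Lemma 3.1** *There are constants $\kappa,c>0$ and linear coordinates $[t,w,u]\in\mathbb R\times\mathbb R^m\times\{\lambda,a\}^\perp$ on $H_0$, with $t=b^\mathsf{T}x$ and $V\cap H_0=\{u=0\}$, such that for $R(t)=\sqrt{t^2+c(t-1)^2}$ we have*

$$\begin{aligned}
K&=\{\|w\|\le t\},\\
S^g-\nu&=\{\|w\|^2\ge R(t)^2+\kappa\|u\|^2\},\\
-M&=\{\|w\|\le R(t),\ t\ge1,\ u=0\}\cup\{0\}.
\end{aligned}$$

*Proof* After an orthogonal transformation of $y$, we may assume $d=(\delta,0,\dots,0)$ with $\delta=\|d\|$. Put $\kappa=\alpha^2-\delta^2$ and $c=\kappa/(1-\alpha^2)$. Decompose $x$ orthogonally as

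$$x=\eta\lambda+\frac{t}{1-\alpha^2}\,b+u,\qquad \eta=\lambda^\mathsf{T}x,\quad t=b^\mathsf{T}x.$$

Since $a^\mathsf{T}x=t-\alpha\eta$, the equation of $H_0$ reads $t=\alpha\eta-\delta y_1$. Thus $(\eta,y,u)$ are coordinates on $H_0$. We replace $(\eta,y)$ by

$$t=\alpha\eta-\delta y_1,\qquad w=(\alpha y_1-\delta\eta,\ \sqrt\kappa\,y_2,\dots,\sqrt\kappa\,y_m).$$

This map, a multiple of a Lorentz transformation, is invertible because $\kappa>0$. Expanding the squares gives

$$t^2-\|w\|^2=\kappa(\eta^2-\|y\|^2). \tag{3.1}$$

When both sides are non-negative, $t$ and $\eta$ have the same sign, because $|y_1|\le|\eta|$ and $\delta<\alpha$. This proves the formula for $K$.

Next, $\|x_0+x\|^2=\eta^2+(t-1)^2/(1-\alpha^2)+\|u\|^2$. Together with (3.1), this gives

$$\kappa\big(\|x_0+x\|^2-\|y\|^2\big)=R(t)^2+\kappa\|u\|^2-\|w\|^2. \tag{3.2}$$

A point of $H_0$ lies in $S^g-\nu$ exactly when the left side is non-positive. A non-zero point lies in $-M$ exactly when the left side is non-negative, $t\ge1$ and $u=0$. ∎

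### 3.2 The monoid

The cone $K$ has radius $t$ at height $t$, and it touches $S^g-\nu$ at height $1$, where $R(1)=1$. We follow the cone up to that height and the quadric beyond it:

$$\rho(t)=\begin{cases}t&\text{if }t\le1,\\ R(t)&\text{if }t\ge1,\end{cases}\qquad\qquad T=\{[t,w,u]:\|w\|\le\rho(t)\}.$$

The function $\rho$ is continuous and $t\le\rho(t)\le R(t)$. Hence $T$ is closed and contains $K$ and $-M$. Note also that $t\ge0$ on $T$.

**Lemma 3.2** *The set $T$ is closed under addition.*

*Proof* For $t>0$, the ratio

$$\frac{\rho(t)}{t}=\sqrt{1+c\,\max\{0,\,1-1/t\}^2}$$

is non-decreasing. Thus $\rho(t_i)\le\frac{t_i}{t_1+t_2}\rho(t_1+t_2)$ for $t_1,t_2>0$ and $i=1,2$. Adding, we get $\rho(t_1)+\rho(t_2)\le\rho(t_1+t_2)$, which also holds if some $t_i$ is $0$. For two points $[t_i,w_i,u_i]\in T$, it follows that

$$\|w_1+w_2\|\le\|w_1\|+\|w_2\|\le\rho(t_1)+\rho(t_2)\le\rho(t_1+t_2).\qquad∎$$

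*Proof (Theorem 3.1)* By Lemma 3.1, $-M\setminus\{0\}=T\cap\{t\ge1,\ u=0\}$. Both sets on the right are closed under addition, so $M$ is a monoid.

Lemma 3.2 also gives $K-M\subseteq T+T\subseteq T$. Conversely, a point of $T$ with $t\le1$ lies in $K$, and one with $t\ge1$ equals $[0,0,u]+[t,w,0]\in K-M$. Hence

$$K-M=T. \tag{3.3}$$

A point with $\|w\|=\rho(t)$ leaves $T$ under an arbitrarily small increase of $\|w\|$, so $\operatorname{int}T=\{\|w\|<\rho(t)\}$. On $S^g-\nu$ we have $\|w\|\ge R(t)\ge\rho(t)$. Therefore

$$\operatorname{int}T\cap(S^g-\nu)=\emptyset, \tag{3.4}$$

which says that $C_\lambda\cap H-M=\nu+T$ is $S^g$-free. ∎

## 4 Solving the monoidal strengthening problem

Let $f=(f_x,f_y)\in H\setminus S^g$. For the rest of the paper we take $\lambda=f_x/\|f_x\|$, still assuming (1.1). Following [4, (5.1)], for $r=(r_x,r_y)\in H_0$ we use the sublinear function

$$\phi(r)=\max_{\|\beta\|=1}\frac{\beta^\mathsf{T}r_y-\lambda^\mathsf{T}r_x}{\lambda^\mathsf{T}f_x-\beta^\mathsf{T}f_y}. \tag{4.1}$$

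The denominators are at least $\|f_x\|-\|f_y\|>0$.

Put $g=f-\nu$. This vector has $t=1$ and $u=0$, and it lies in $\operatorname{int}K$ because $\lambda^\mathsf{T}g_x=\|f_x\|>\|g_y\|$. Clearing denominators in (4.1), we find that for every $\tau\in\mathbb R$,

$$\phi(r)\le\tau\iff\|r_y+\tau f_y\|\le\lambda^\mathsf{T}(r_x+\tau f_x)\iff r+\tau g\in K. \tag{4.2}$$

The case $\tau=1$ confirms that $C_\lambda\cap H=\{z\in H:\phi(z-f)\le1\}$. By (3.3), passing from $\phi$ to $\psi$ amounts to replacing $K$ by $T$:

$$\psi(r)=\inf\{\tau:r+\tau g\in T\}. \tag{4.3}$$

**Lemma 4.1** *For every $r\in H_0$, the value $\psi(r)$ is finite. The point $r+\tau g$ lies outside $T$ for $\tau<\psi(r)$, on the boundary of $T$ for $\tau=\psi(r)$, and in $\operatorname{int}T$ for $\tau>\psi(r)$.*

*Proof* The set in (4.3) is closed and contains $\phi(r)$. It is bounded below, since $t\ge0$ on $T$ and $g$ has $t=1$. So it has a least element, which gives a boundary point of $T$. For $\varepsilon>0$, the set $T+\varepsilon g$ is contained in $T+\operatorname{int}K$, which is an open subset of $T$ by Lemma 3.2. ∎

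Neither $\phi$ nor $\psi$ depends on $u$, so it suffices to evaluate $\psi$ on $V\cap H_0$.

**Proposition 4.1** ([4, Proposition 5.3]) *Let $r\in V\cap H_0$ and $\ell(\tau)=\nu+r+\tau g$. If the equation $\|\ell_x(\tau)\|^2=\|\ell_y(\tau)\|^2$ has a root $\bar\tau$ with $b^\mathsf{T}\ell_x(\bar\tau)\ge0$, then $\bar\tau$ is its largest root and $\psi(r)=\bar\tau$. Otherwise, $\psi(r)=\phi(r)$.*

*Proof* By (3.2), $\bar\tau$ is such a root exactly when $r+\bar\tau g$ is a boundary point of $T$ with $t\ge1$. In that case $\bar\tau=\psi(r)$ by Lemma 4.1, and that lemma together with (3.4) excludes larger roots. If there is no such root, the boundary point $r+\psi(r)g$ has $t<1$ and thus lies in $K$. Then (4.2) gives $\phi(r)\le\psi(r)$. The reverse inequality holds because $0\in M$. ∎

## 5 Unique lifting

It remains to show that $\psi$ is valid and cannot be improved. Validity is the standard subadditivity argument (compare [2,7]). For optimality, we move from the boundary of $T$ to $S^g-\nu$ along a direction of $K$.

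**Theorem 5.1** ([4, Theorem 6.1]) *Assume (1.1) with $\lambda=f_x/\|f_x\|$ and $f\in H\setminus S^g$, and let $\phi$ be given by (4.1). Then $\psi$ is a subadditive lifting of $\phi$, and $\psi=\pi_1=\pi$ on $H_0$. In particular, there is unique lifting.*

*Proof* For $r^1,r^2\in H_0$, Lemmas 4.1 and 3.2 give

$$r^1+r^2+\big(\psi(r^1)+\psi(r^2)\big)g\in T,$$

so $\psi$ is subadditive by (4.3). If $f+r\in S^g$, then $r+g\in S^g-\nu$, so $\psi(r)\ge1$ by (3.4) and Lemma 4.1. Using also $\psi\le\phi$, we obtain for every $s$ as in (2.1) that

$$1\le\psi\Big(\sum_ir^is_i\Big)\le\sum_{i\notin I}\phi(r^i)s_i+\sum_{i\in I}\psi(r^i)s_i.$$

Thus $\psi$ is a lifting, and $\pi_1\le\pi\le\psi$ by (2.2).

Now fix $r\in H_0$, and put $\tau=\psi(r)$ and $z=r+\tau g=[t,w,u]$. By Lemma 4.1, $\|w\|=\rho(t)$. We choose $k\in K$ with $z+k\in S^g-\nu$ as follows.

- If $t\ge1$, take $k=[0,0,-u]$. Then $z+k=[t,w,0]$ with $\|w\|=R(t)$.
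- If $0\le t<1$, write $w=t\hat w$ with $\|\hat w\|=1$ and take $k=[1-t,(1-t)\hat w,-u]$. Then $z+k=[1,\hat w,0]$ with $\|\hat w\|=R(1)$.

Let $v=k-(1-\tau)g$. By (4.2), $\phi(v)\le1-\tau$. Moreover,

$$f+v+r=\nu+z+k\in S^g.$$

Hence $\pi_1(r)\ge1-\phi(v)\ge\tau=\psi(r)$. ∎

*Remark 5.1* In [4], the rays are restricted to $V$, and $\phi$ is set to $+\infty$ outside $V\cap H_0$. Theorem 5.1 covers that convention too. For $r\in V\cap H_0$, the value $\psi(r)$ is unchanged because $M\subseteq V\cap H_0$. The values $\pi_1(r)$ and $\pi(r)$ are unchanged because the vector $v$ constructed above lies in $V\cap H_0$.
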